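\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{{\rm i}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}

\begin{document}

\title[Optimal accuracy in an inverse random source problem]{Optimal accuracy in an inverse random source problem for the time fractional diffusion equation, with and without masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately the factor $F$ of a source $F(t)\dot W_x$, white in space, can be recovered up to sign in the one-dimensional time fractional diffusion equation of known order $\alpha\in(0,2)$. The data are $N$ independent sample paths at one endpoint, each with a worst-case error $\eps$ in $L^2(\RR_+)$. The function $F$ ranges over a bounded open subset of $H^1_0(\RR_+)$ on which its norm over a fixed time interval stays away from zero. Put $L=\log(1/\eps)$. For fixed $N\ge2$, the minimax relative $L^2$ error at confidence level $\beta\in(1/2,1)$ is asymptotic, as $\eps\to0$, to
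\[
z_\beta\sqrt{\frac{(2-\alpha)\log L}{2(N-1)L}},
\]
where $z_\beta$ is the two-sided normal quantile. If the source may be multiplied by masks, bounded by one and chosen in advance, the minimax error has order $1/(\sqrt N L)$ for $1\le N\le\eps^{-(2-\alpha)/8}$ and small $\eps$. One binary mask attains this order, and the lower bound holds for every $N$.
\end{abstract}

\maketitle

\section{Introduction}

Diffusion equations with a fractional time derivative describe transport in media with memory \cite{MK}. When such a system is forced at random, one would like to identify the forcing from the response. For noise that is random in time, this question was studied in \cite{NHZ,FLW,LLZ}, with moments of the solution as data.

For noise that is random in space, Gong, Li, Wang and Xu \cite{GLWX} considered the problem
\begin{equation}\label{model}
\begin{cases}
\partial_t^\alpha u-\partial_{xx}u=F(t)\dot W_x,&(x,t)\in(0,1)\times\RR_+,\\
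\partial_xu(0,t)=u(1,t)=0,&t\in\RR_+,
\end{cases}
\end{equation}
with zero initial data. Here $\partial_t^\alpha$ is the Caputo derivative of order $\alpha\in(0,1)$, $W$ is a standard Brownian motion, and $F$ is real and deterministic. They showed that the variance of the Fourier transform of $u(0,\cdot)$ is $|\hat F|^2$ times a positive multiplier that decays at high frequency. They then computed $|F|$ by PhaseLift, using $1000$ sample paths and a binary mask on the source. Feng, Yao, Li and Wang \cite{FYLW} extended this approach to multi-term diffusion-wave equations and fractional noise. The multiplier decays only algebraically, so the problem looks mildly ill-posed. However, these results assume that the variance is known. They leave open what accuracy finitely many inexact paths allow, and how much the masks contribute.

Related work does not settle these questions. For stochastic wave equations, stability estimates from the covariance are given in \cite{MH}, finite-sample upper bounds in \cite{QXZ}, and uniqueness from one exact realization in \cite{LW}. For deterministic sources that are switched off, the memory of a fractional equation of irrational order can determine both the spatial and the temporal factor from exact data \cite{JK,CJKL}. Guarantees for PhaseLift with masks, such as \cite{HL}, start from measured intensities. We know of no earlier minimax bound for \eqref{model} in terms of the number of paths and the measurement error.

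In this paper we allow any known $\alpha\in(0,2)$, with zero initial velocity if $\alpha>1$. Write $\|\cdot\|$ for the $L^2$ norm. Let $\cF$ be a nonempty open subset of $H^1_0(\RR_+)$ such that, for some $T>0$ and $M\ge1$,
\begin{equation}\label{class}
\|F\|_{H^1(\RR_+)}\le M,\qquad \|F\|_{L^2(0,T)}\ge 1/M\qquad\forall\,F\in\cF.
\end{equation}
Every small ball around a nonzero function is such a set. Let $u_1,\dots,u_N$ be the solutions driven by independent Brownian motions $\bm W=(W_1,\dots,W_N)$. The data are
\[
y_j=u_j(0,\cdot)+e_j,\qquad \|e_j\|_{L^2(\RR_+)}\le\eps,\qquad j=1,\dots,N,
\]
where the errors may depend on $F$ and, measurably, on $\bm W$. An estimator is a Borel map $\Phi:L^2(\RR_+)^N\to L^2(\RR_+)$. Since $F$ and $-F$ produce the same law, we define its relative error as
\[
\min_\pm\|\Phi(\bm y)\pm F\|/\|F\|.
\]
Fix $\beta\in(1/2,1)$. Let $\cE_N(\eps)$ be the infimum of all $t$ for which some estimator has relative error at most $t$ with probability at least $\beta$, for every $F\in\cF$ and every choice of errors. In the problem with masks, $F$ is replaced in the $j$th experiment by $\mu_jF$, where the measurable functions $\mu_j:\RR_+\to[-1,1]$ are chosen in advance. Taking the infimum over the masks as well defines $\cE_N^{\rm mask}(\eps)$.

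Let $Z$ be standard normal and define $z_\beta$ by $\PP(|Z|\le z_\beta)=\beta$. Our main result (Theorems \ref{upper} and \ref{lower}) is that, for each fixed $N\ge2$,
\begin{equation}\label{main}
\cE_N(\eps)=(z_\beta+o(1))\sqrt{\frac{(2-\alpha)\log\log(1/\eps)}{2(N-1)\log(1/\eps)}}\qquad\text{as }\eps\to0.
\end{equation}
The constant does not depend on $\cF$, $M$ or $T$. A lower bound of the same order holds uniformly in $N$ (Theorem \ref{allN}). With masks, we prove for all $N\ge1$ and small $\eps$ that
\begin{equation}\label{mainmask}
\frac{c}{\sqrt N\log(1/\eps)}\le\cE^{\rm mask}_N(\eps)\le\frac{C}{\sqrt N\log(1/\eps)}+C\eps^{(2-\alpha)/8},
\end{equation}
with $c,C$ independent of $N$ and $\eps$ (Theorems \ref{masklower} and \ref{maskupper}). Thus, for fixed $N\ge2$, a good mask essentially squares the error. But no masks and no algorithm improve the Monte Carlo rate $N^{-1/2}$ by more than a factor $\log(1/\eps)$. In particular, accuracy $\eps^\kappa$ with $\kappa>0$ requires at least $c\,\eps^{-2\kappa}/\log^2(1/\eps)$ paths. The same bounds hold for the recovery of $|F|$ or $|\hat F|$.

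Formula \eqref{main} has the following explanation. In the least favourable case, each path reveals about
\[
R=\frac{\log(1/\eps)}{(2-\alpha)\log\log(1/\eps)}
\]
Taylor coefficients of a Gaussian entire function, multiplied by an unknown series common to all paths. Eliminating this series uses up $R-1$ of the $NR$ coefficients. What remains for the amplitude of $F$ is exactly a chi variable with $(N-1)R+1$ degrees of freedom.

Several tools are borrowed. The cross relation between two outputs and the use of coprimeness come from blind channel identification \cite{XLTK,GH}. The sharp lower bound averages over a large box in a group, as in the Hunt--Stein argument \cite{Ki}. The other lower bounds use Le Cam's two-point method \cite{Ts}, and the blockwise expansion in Theorem \ref{masklower} is familiar from multipole methods \cite{GR}.

Section \ref{direct} collects properties of the direct problem. Section \ref{inverse} treats the inverse problem without masks, and Section \ref{masks} the problem with masks. Section \ref{conclusion} lists some remaining questions.

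\section{The direct problem}\label{direct}

Throughout, $\eps$ is sufficiently small, $D_t=\{s\in\mathbb C:|s|\le t\}$, and
\[
L=\log(1/\eps),\quad \ell=\log L,\quad \rho=L^2\ell^{-4},\quad\rho_1=L^2\ell^{-6},\quad\rho_2=L^2\ell^{-7}.
\]
Note that $e^{C\sqrt\rho}=\eps^{-o(1)}$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $\alpha,\beta,\cF,M,T$ and on an auxiliary parameter $\theta$. They may depend on $N$ only where $N$ is said to be fixed.

\subsection{The solution in the frequency domain}

Let $\hat F(p)=\int_0^\infty e^{-pt}F(t)dt$, so that $\hat F(\ii\omega)$ is the Fourier transform. We use principal branches. The Green function in \cite{GLWX,FYLW} gives
\begin{equation}\label{transfer}
\hat u(0,p)=\hat F(p)\,m(p^\alpha),\qquad m(s)=\frac{P(s)}{\cosh\sqrt s},
\end{equation}
where $P$ is the entire function
\[
P(s)=\int_0^1\frac{\sinh(\sqrt s(1-y))}{\sqrt s}\,dW_y=\int_0^1\cosh(\sqrt s(1-y))\,W_y\,dy.
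\]
The last integral defines $P$ for every $W\in C[0,1]$. Put $\lambda_n=(n-\frac12)^2\pi^2$. Expansion in the basis $\sqrt2\cos(\sqrt{\lambda_n}y)$ yields, for Brownian $W$,
\begin{equation}\label{series}
P=\sum_{n\ge1}\xi_n\phi_n,\qquad\phi_n(s)=\frac{\sqrt2\cosh\sqrt s}{s+\lambda_n},
\end{equation}
with independent standard normal $\xi_n$. Let $v(s)=e^{\Re\sqrt s}\ge1$. The two integrals above show that
\begin{equation}\label{growth}
\sum_n|\phi_n(s)|^2\le v(s)^2,\qquad |P(s)|\le\|W\|_\infty v(s)\qquad\forall\,s\in\mathbb C.
\end{equation}
In every sector $|\arg s|\le\vartheta<\pi$ we have, for $\lambda>0$ and with constants depending on $\vartheta$,
\begin{equation}\label{sector}
|\cosh\sqrt s|\asymp v(s),\quad |s+\lambda|\asymp|s|+\lambda,\quad|m(s)|\lesssim\frac{\|W\|_\infty}{(1+|s|)^{1/2}}.
\end{equation}
Since $\alpha<2$, these bounds apply to $s=p^\alpha$ when $\Re p\ge0$. By the Paley--Wiener theorem, \eqref{transfer} defines the trace $u(0,\cdot)$ of the mild solution as a bounded bilinear map
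\[
\cU:L^2(\RR_+)\times C[0,1]\to L^2(\RR_+).
\]
We write $P_j,m_j$ for the functions associated with $W_j$, and $\bm P=(P_1,\dots,P_N)$.

\subsection{Typical sample paths}

In the rest of this section $N\ge2$ is fixed. Let $\cG$ be the set of $\bm W\in C[0,1]^N$ such that
\[
\max_j\|W_j\|_\infty\le L,\qquad\max(|P_1|,|P_2|)\ge L^{-22}v\quad\text{on }D_\rho.
\]

\begin{lemma}\label{typical}
$\PP(\bm W\in\cG)\to1$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Let $|s|\le L^2$, and let $\pm\ii\sqrt{\lambda_n}$ be a zero of $\cosh$ nearest to $\sqrt s$, at distance $d$. Then $n\lesssim L$, $|\cosh\sqrt s|\gtrsim v(s)\min(1,d)$ and $|s+\lambda_n|\lesssim L^2\min(1,d)$. Hence $|\phi_n(s)|\gtrsim L^{-2}v(s)$. By \eqref{series}, $P(s)/\phi_n(s)$ is the sum of $\xi_n+\kappa\xi_{n+1}$ and an independent variable, where
\[
\kappa=\frac{s+\lambda_n}{s+\lambda_{n+1}},\qquad|\Im\kappa|=\frac{(\lambda_{n+1}-\lambda_n)|\Im s|}{|s+\lambda_{n+1}|^2}\gtrsim L^{-4}|\Im s|.
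\]
The density of $\xi_n$ is bounded, and that of $\xi_n+\kappa\xi_{n+1}$ in $\mathbb C$ is at most $1/|\Im\kappa|$. Therefore
\begin{equation}\label{smallball}
\PP\big(|P(s)|\le\delta v(s)\big)\lesssim\min\big(L^2\delta,\ L^8\delta^2/|\Im s|\big).
\end{equation}

The event $\max_j\|W_j\|_\infty\le L$ has probability tending to one. On this event, \eqref{growth} and Cauchy's estimate give
\[
|P_j(s)-P_j(s')|\lesssim L|s-s'|v(s)\qquad\text{for }|s-s'|\le1,
\]
because $v$ varies by a bounded factor over bounded distances. Suppose that the lower bound defining $\cG$ fails at $s\in D_\rho$.

If $|\Im s|\le L^{-9}$, then $|P_1|,|P_2|\lesssim L^{-8}v$ at a point of $L^{-9}\mathbb Z\cap D_{L^2}$. By \eqref{smallball} and independence, this has probability $O(L^{11}(L^{-6})^2)$. Otherwise $|P_1|,|P_2|\lesssim L^{-21}v$ at a point of $L^{-22}(\mathbb Z+\ii\mathbb Z)\cap D_{L^2}$ whose imaginary part has modulus at least $L^{-9}/2$. This has probability $O(L^{48}(L^{-25})^2)$. Both bounds tend to zero.
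\end{proof}

We use the corona theorem in the following form \cite{Ca}, \cite[Chapter VIII]{Ga}. If $f_1,f_2$ are holomorphic in an open disc and $\delta\le\max(|f_1|,|f_2|)\le1$, then $V_1f_1+V_2f_2=1$ for some holomorphic $V_i$ with $|V_i|\le C\delta^{-A}$, where $C$ and $A$ are absolute constants. For $\bm W\in\cG$, apply it to $P_i/(Le^{\sqrt\rho})$ with $\delta=L^{-23}e^{-\sqrt\rho}$. We obtain holomorphic functions on $|s|<\rho$ with
\begin{equation}\label{bezout}
V_1P_1+V_2P_2=1,\qquad|V_i|\le e^{C\sqrt\rho}.
\end{equation}
After averaging $V_i(s)$ with $\overline{V_i(\bar s)}$, we may assume that they are real on the real axis.

Given a second element $\tilde{\bm W}\in\cG$, define $\Delta_{ij}=P_i\tilde P_j-P_j\tilde P_i$. By \eqref{growth},
\begin{equation}\label{apriori}
|\Delta_{ij}|\le e^{C\sqrt\rho}\quad\text{on }D_{5\rho}.
\end{equation}

\begin{lemma}\label{rigid}
Let $\bm W,\tilde{\bm W}\in\cG$, and suppose that $|\Delta_{ij}|\le\exp(-L/\ell^{3/2})$ on $D_\rho$ for all $i,j$. Then on $|s|<\rho$,
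\begin{equation}\label{parallel}
\tilde P_j=r_0e^{g}P_j+d_j,\qquad d_j=V_1\Delta_{1j}+V_2\Delta_{2j}.
\end{equation}
Here $r_0\in\RR\setminus\{0\}$, and $g$ is holomorphic, real on the real axis, and satisfies $|g(s)|\le|s|/\rho_1$ on $D_{\rho_1}$.
\end{lemma}

\begin{proof}
Put $r=V_1\tilde P_1+V_2\tilde P_2$. By \eqref{bezout}, $\tilde P_j=rP_j+d_j$ and $|d_j|\le L^{-23}$. At each point, choose first $j$ with $|P_j|\ge L^{-22}v$ and then $j$ with $|\tilde P_j|\ge L^{-22}v$. Together with \eqref{growth}, this gives $L^{-24}\le|r|\le L^{24}$. Hence $r=r_0e^g$ with $g(0)=0$ and $\Re g\le48\ell$. The Borel--Carath\'eodory inequality yields $|g(s)|\le96\ell|s|/(\rho-|s|)$, which implies the claim.
\end{proof}

\subsection{The Taylor coefficients of the sample paths}

For an integer $R\ge1$, let $\mathbb A=\RR[s]/(s^R)$, identified with $\RR^R$. Denote by $[f]\in\mathbb A$ the Taylor polynomial of $f$ at zero of degree less than $R$. Define
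\[
\|f\|_R=\min\Big\{\|\eta\|_{\ell^2}:\ \eta\text{ real},\ \Big[\sum_n\eta_n\phi_n\Big]=[f]\Big\}.
\]

\begin{lemma}\label{jets}
Let $1\le t\le R^2$, and let $f$ be holomorphic near $D_t$ and real on the real axis. Then
\[
\|f\|_R\le(CR^2/t)^R\max_{D_t}|f|.
\]
\end{lemma}

\begin{proof}
Recall that $\cosh\sqrt s=\prod_n(1+s/\lambda_n)$. The function $\Psi(s)=\prod_{n>R}(1+s/\lambda_n)$ satisfies $|\log\Psi|\le CR$ on $D_{R^2}$. Hence the $k$th coefficient of $h=[f/\Psi]$ is at most $e^{CR}t^{-k}\max_{D_t}|f|$ in modulus. By partial fractions,
\[
\Psi h=\sum_{n\le R}\eta_n\phi_n,\qquad\eta_n=\frac{\Psi(-\lambda_n)h(-\lambda_n)}{\phi_n(-\lambda_n)}.
\]
For $n\le R$ we have $|\Psi(-\lambda_n)|\le1$, $|\phi_n(-\lambda_n)|=(2\lambda_n)^{-1/2}$ and $\lambda_n\le\pi^2R^2$. Since $[\Psi h]=[f]$, the estimate follows.
\end{proof}

In particular, $\|\cdot\|_R$ is a Euclidean norm on $\mathbb A$. By \eqref{series}, $[P]$ has density proportional to $\exp(-\|\cdot\|_R^2/2)$. For $\bm f=(f_1,\dots,f_N)$, set $\|\bm f\|_R^2=\sum_j\|f_j\|_R^2$ and
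\[
Q(\bm f)=\min\{\|b\bm f\|_R:\ b\in\mathbb A,\ b(0)=1\}.
\]
Then $Q(a\bm f)=|a(0)|Q(\bm f)$ whenever $a\in\mathbb A$ and $a(0)\ne0$. Let $\chi_\nu$ denote the length of a standard Gaussian vector in $\RR^\nu$.

\begin{lemma}\label{chi}
Let $\bm q=[\bm P/P_1]$ and $\nu=(N-1)R+1$. The variable $Q(\bm P)=|P_1(0)|Q(\bm q)$ is independent of $\bm q$ and has the law of $\chi_\nu$.
\end{lemma}

\begin{proof}
Multiplication by $f\in\mathbb A$ is triangular, with determinant $f(0)^R$. So the substitution $[\bm P]=(f,fq_2,\dots,fq_N)$ has Jacobian $|f(0)|^{\nu-1}$. Given $\bm q$, the density of $f=[P_1]$ is therefore proportional to
\[
|f(0)|^{\nu-1}\exp(-\|f\bm q\|_R^2/2).
\]
The form $f\mapsto\|f\bm q\|_R^2$ is positive definite because $q_1=1$. Its minimum subject to $f(0)=x$ is $x^2Q(\bm q)^2$. Integrating out the other coefficients, we find that $f(0)$ has conditional density proportional to $|x|^{\nu-1}\exp(-x^2Q(\bm q)^2/2)$. This proves both assertions.
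\end{proof}

By the central limit theorem, $\sqrt{2\nu}(\chi_\nu/\sqrt\nu-1)$ and $\sqrt{2\nu}\log(\chi_\nu/\sqrt\nu)$ converge in law to $Z$ as $\nu\to\infty$. Their distribution functions converge uniformly, since the limit is continuous.

\section{The inverse problem}\label{inverse}

\subsection{The reconstruction of $F$}

In this subsection $N\ge2$ and $\theta\in(0,1)$ are fixed, and
\[
R=\Big\lfloor\frac{(1-\theta)L}{(2-\alpha)\ell}\Big\rfloor,\qquad\nu=(N-1)R+1.
\]
The next lemma shows that the data determine $F$ accurately up to a scalar factor, and that $Q$ records this factor.

\begin{lemma}\label{stability}
Let $F,G\in\cF$ and $\bm W,\tilde{\bm W}\in\cG$ satisfy $\|\cU(F,W_j)-\cU(G,\tilde W_j)\|\le3\eps$ for all $j$. Then there is a real number $r_0$ such that, uniformly in $F,G,\bm W,\tilde{\bm W}$,
\[
\|F-r_0G\|\lesssim\ell^3/L,\qquad Q(\tilde{\bm P})=\big(1+O(\eps^{\theta/2})\big)|r_0|Q(\bm P).
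\]
\end{lemma}

\begin{proof}
\emph{Step 1: the functions $\Delta_{ij}$ are small.} Put
\[
E_j(p)=\hat F(p)m_j(p^\alpha)-\hat G(p)\tilde m_j(p^\alpha).
\]
For $\Re p\ge1/2$, the Cauchy--Schwarz inequality gives $|E_j(p)|\le3\eps$ and $|\hat F(p)|\le M$. The identity $\hat F\,(m_i\tilde m_j-m_j\tilde m_i)=E_i\tilde m_j-E_j\tilde m_i$ then yields
\begin{equation}\label{cross}
|\hat F(p)\Delta_{ij}(p^\alpha)|\lesssim\eps L\exp(2|p|^{\alpha/2}),\qquad\Re p\ge1/2.
\end{equation}

There is $c>0$ such that every $F\in\cF$ satisfies $|\hat F(p_*)|\ge c$ at some $p_*\in[1,2]$. Otherwise, by \eqref{class}, a sequence in $\cF$ would converge weakly in $H^1$ and strongly in $L^2(0,T)$ to a nonzero function whose Laplace transform vanishes on $[1,2]$.

Let $p_1=L/\ell$, and let $B$ be the disc with centre $p_1$ and radius $p_1-1/2$. The function $\log(M/|\hat F|)$ is nonnegative and superharmonic on $B$. The Poisson kernel of $B$ at $p_*$, relative to normalized arc length, is at least $1/(4p_1)$. Hence the mean of this function over $\partial B$ is $O(p_1)$. For $|p-p_1|\le p_1/4$ the Poisson kernel is at most $2$. Applying the Poisson inequality to the subharmonic function $\log|\Delta_{ij}(p^\alpha)|$ and using \eqref{cross} on $\partial B$, we get
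\[
\log|\Delta_{ij}(p^\alpha)|\le-L+Cp_1,\qquad|p-p_1|\le p_1/4.
\]
The image of this disc under $p\mapsto p^\alpha$ contains $\{|s-s_1|\le cs_1\}$, where $s_1=p_1^\alpha$. By \eqref{apriori} and Hadamard's three-circles theorem, for $cs_1\le t\le4\rho$,
\[
\max_{|s-s_1|\le t}\log|\Delta_{ij}(s)|\le-\frac{\log(4\rho/t)}{\log(4\rho/(cs_1))}(L-Cp_1)+C\sqrt\rho.
\]
The denominator is asymptotic to $(2-\alpha)\ell$. Taking $t=2\rho$ gives $|\Delta_{ij}|\le e^{-cL/\ell}$ on $D_\rho$, so Lemma \ref{rigid} applies. Taking also $t=2s_1$ and using \eqref{bezout}, we obtain
\begin{equation}\label{dsmall}
|d_j|\le e^{-cL/\ell}\ \text{ on }D_{\rho_1},\qquad|d_j|\le\eps^{1-o(1)}\ \text{ on }D_{s_1}.
\end{equation}

\emph{Step 2: the shape of $F$.} Let $p=\ii\omega$ and $s=p^\alpha$. For $|s|\le\rho_1$, \eqref{parallel} gives
\[
(\hat F-r_0e^g\hat G)\,m_j=E_j+\hat G\,d_j/\cosh\sqrt s,
\]
and $\max(|m_1|,|m_2|)\ge L^{-22}$. By Plancherel's theorem and \eqref{dsmall}, the $L^2$ norm of $\hat F-r_0e^g\hat G$ over these frequencies is $O(1/L)$. Moreover $|e^g-1|\le2|s|/\rho_1$ there, and for all $\omega$,
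\[
\min(1,|s|/\rho_1)\le(|s|/\rho_1)^{1/2}\le(1+|\omega|)\ell^3/L.
\]
At the remaining frequencies we estimate $\hat F$ and $r_0\hat G$ separately. The $H^1$ bound in \eqref{class} now gives
\[
\|F-r_0G\|\lesssim(1+|r_0|)\ell^3/L.
\]
As $\|F\|$ and $\|G\|$ lie in $[1/M,M]$, it follows that $|r_0|\asymp1$. This proves the first assertion.

\emph{Step 3: the amplitude.} Let $b$ attain the minimum defining $Q(\bm P)$. By the definition of $\|\cdot\|_R$ and \eqref{growth}, $[bP_i]=[h_i]$ for entire functions $h_i$ with $|h_i|\le Q(\bm P)v$. By \eqref{bezout}, the function $b^*=V_1h_1+V_2h_2$ satisfies
\[
[b^*]=b,\qquad |b^*|\le\eps^{-o(1)}Q(\bm P)\ \text{ on }D_{s_1}.
\]
We use $[b^*e^{-g}]$ as a competitor for $Q(\tilde{\bm P})$. By \eqref{parallel},
\[
b^*e^{-g}\tilde P_j=r_0b^*P_j+b^*e^{-g}d_j.
\]
The choice of $R$ gives $(CR^2/s_1)^R=\eps^{-1+\theta+o(1)}$. Hence Lemma \ref{jets} and \eqref{dsmall} imply
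\[
Q(\tilde{\bm P})\le\big(|r_0|+\eps^{\theta-o(1)}\big)Q(\bm P).
\]
Now let $\tilde b^*$ be constructed in the same way from $\tilde{\bm P}$. The identity $r_0\tilde b^*e^gP_j=\tilde b^*\tilde P_j-\tilde b^*d_j$ gives
\[
|r_0|Q(\bm P)\le\big(1+\eps^{\theta-o(1)}\big)Q(\tilde{\bm P}).
\]
Since $|r_0|\asymp1$, the second assertion follows.
\end{proof}

\begin{theorem}\label{upper}
For each fixed $N\ge2$,
\[
\limsup_{\eps\to0}\ \cE_N(\eps)\sqrt{\frac{2(N-1)L}{(2-\alpha)\ell}}\le z_\beta.
\]
\end{theorem}

\begin{proof}
Fix a dense sequence in $\cF\times\cG$. Given $\bm y$, take its first member $(G,\tilde{\bm W})$ with $\|y_j-\cU(G,\tilde W_j)\|<2\eps$ for all $j$, and set
\[
\Phi(\bm y)=\nu^{-1/2}Q(\tilde{\bm P})\,G.
\]
Set $\Phi(\bm y)=0$ if there is no such member. This map is Borel.

If $\bm W\in\cG$, a member exists by the continuity of $\cU$, and Lemma \ref{stability} applies. The relative error is then at most
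\[
\Big|\frac{Q(\bm P)}{\sqrt\nu}-1\Big|+C\frac{\ell^3}{L}\,\frac{Q(\bm P)}{\sqrt\nu},
\]
whatever $F$ and the errors are. Note that $\ell^3/L=o(\nu^{-1/2})$. By Lemmas \ref{typical} and \ref{chi}, for each $x>z_\beta$ and all small $\eps$, the relative error is at most $x/\sqrt{2\nu}$ with probability at least $\beta$. Let $x\downarrow z_\beta$ and $\theta\downarrow0$.
\end{proof}

\subsection{Instability}

We now fix $\theta\in(0,1)$ and $F_*\in\cF$, and take
\[
R=\Big\lceil\frac{(1+\theta)L}{(2-\alpha)\ell}\Big\rceil,\qquad\nu=(N-1)R+1.
\]
Consider the box
\[
\cB=\Big\{a=\sum_{k<R}a_ks^k:\ |a_0|\le L^{-1/4},\ |a_k|\le(2\rho_2)^{-k}\text{ for }k\ge1\Big\}\subset\mathbb A.
\]
For $a\in\cB$, define a source $F_a$ by
\[
\hat F_a(p)=[e^a](p^\alpha)\,(1+p/L)^{-2R}\,\hat F_*(p).
\]
In particular, $F_0$ is a slightly smoothed version of $F_*$. The following lemma does not involve $N$.

\begin{lemma}\label{family}
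Uniformly in $a\in\cB$, the following statements hold.
\begin{enumerate}
\item[(i)] $F_a\to F_*$ in $H_0^1(\RR_+)$ as $\eps\to0$, so that $F_a\in\cF$ for small $\eps$. Moreover,
\[
\log\|F_a\|=a_0+\log\|F_0\|+O(\ell^7/L).
\]
\item[(ii)] For $W\in C[0,1]$, define $y\in L^2(\RR_+)$ by
\[
\hat y(p)=\hat F_0(p)\,\frac{[e^aP](p^\alpha)}{\cosh p^{\alpha/2}}.
\]
Then $\|y-\cU(F_a,W)\|\le\eps^{1+\theta/2}\|W\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|a-a_0|\le1$ on $D_{\rho_2}$, so the $k$th coefficient of $[e^a]$ is $O(\rho_2^{-k})$. Also,
\begin{equation}\label{damp}
|p|^{\kappa}|1+p/L|^{-2R}\le L^\kappa,\qquad\Re p\ge0,\quad0\le\kappa\le2R.
\end{equation}
Thus $\hat F_a/\hat F_*$ is bounded and holomorphic in the right half-plane and real on $\RR_+$, so $F_a\in H^1_0(\RR_+)$. Since $R/L\to0$, dominated convergence gives $F_0\to F_*$ in $H^1$.

Using \eqref{damp} with $\kappa=\alpha k$ for $1\le k<R$, we obtain
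\[
\|F_a-e^{a_0}F_0\|_{H^1}\lesssim L^\alpha/\rho_2\to0.
\]
Using it with $\kappa=\alpha k-\alpha/2$, and absorbing $|\omega|^{\alpha/2}$ in the $H^1$ norm of $F_*$, we obtain
\[
\|F_a-e^{a_0}F_0\|\lesssim L^{\alpha/2}/\rho_2\le\ell^7/L.
\]
This proves (i).

For (ii), put $f=[e^a]P$, so that $[f]=[e^aP]$. We claim that
\[
\frac{|f(s)-[f](s)|}{|\cosh\sqrt s|}\le e^{C\sqrt\rho}\|W\|_\infty\Big(\frac{|s|}{\rho_2}\Big)^R,\qquad|\arg s|\le\frac{\alpha\pi}2.
\]
By \eqref{growth} and Cauchy's estimate, both $f$ and $[f]$ are bounded by $e^{C\sqrt\rho}\|W\|_\infty$ on $D_{\rho_2}$. For $|s|\le\rho_2$ the claim follows from the Schwarz lemma. For $|s|>\rho_2$ we estimate the two terms separately, using \eqref{sector} and the fact that $[e^a]$ and $[f]$ have degree less than $R$.

Plancherel's theorem and \eqref{damp} with $\kappa=\alpha R$ now bound the norm in (ii) by
\[
Me^{C\sqrt\rho}(L^\alpha/\rho_2)^R\|W\|_\infty=\eps^{1+\theta-o(1)}\|W\|_\infty.\qedhere
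\]
\end{proof}

\begin{theorem}\label{lower}
For each fixed $N\ge2$,
\[
\liminf_{\eps\to0}\ \cE_N(\eps)\sqrt{\frac{2(N-1)L}{(2-\alpha)\ell}}\ge z_\beta.
\]
\end{theorem}

\begin{proof}
Let $0<x<z_\beta$. Suppose that, along a sequence $\eps\to0$, some estimator $\Phi$ has relative error at most $x/\sqrt{2\nu}$ with probability at least $\beta$, for all sources and errors.

\emph{Step 1: reduction to a translation problem.} For the source $F_a$, choose the errors so that, when $\bm W\in\cG$, the data are the functions in Lemma \ref{family}(ii). These errors are admissible because $\eps^{1+\theta/2}L\le\eps$. When $\bm W\notin\cG$, take them to be zero.

Almost surely $P_1(0)\neq0$, so $[P_1]=\sigma[e^X]$ with $\sigma=\pm1$ and $X=\sum_{k<R}X_ks^k\in\mathbb A$. We have $[e^a\bm P]=\sigma[e^{a+X}\bm q]$. Hence, on $\cG$,
\[
\log\big(\|\Phi(\bm y)\|/\|F_0\|\big)=\psi(\sigma,\bm q,a+X)
\]
for a Borel function $\psi$ that does not depend on $a$. Let $\cG'$ be the part of $\cG$ on which $P_1(0)\ne0$ and $|\log(Q(\bm P)/\sqrt\nu)|\le L^{-1/3}$. Its probability tends to one by Lemmas \ref{typical} and \ref{chi}. By Lemma \ref{family}(i), there is $\tau=(x+o(1))/\sqrt{2\nu}$ such that, uniformly in $a\in\cB$,
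\begin{equation}\label{success}
\PP\big(\bm W\in\cG',\ |\psi(\sigma,\bm q,a+X)-a_0|\le\tau\big)\ge\beta-o(1).
\end{equation}

\emph{Step 2: given $\bm q$, the variable $X$ lies in a small box.} Suppose that $\bm W,\tilde{\bm W}\in\cG'$ have the same $\bm q$. Then $[\Delta_{ij}]=0$. By \eqref{apriori} and the Schwarz lemma on $D_{4\rho}$,
\[
|\Delta_{ij}|\le4^{-R}e^{C\sqrt\rho}\le\exp(-L/\ell^{3/2})\quad\text{on }D_\rho.
\]
Lemma \ref{rigid} applies with $[d_1]=0$, and gives $\tilde X-X=\log|r_0|+[g]$. As $|g|\le1$ on $D_{\rho_1}$, we get $|\tilde X_k-X_k|\le\rho_1^{-k}$ for $k\ge1$. In addition,
\begin{equation}\label{X0}
X_0=\log Q(\bm P)-\log Q(\bm q).
\end{equation}
For each value of $\bm q$, the values of $X$ on $\cG'$ therefore lie in a box $K$ with sides $2L^{-1/3}$ and $\rho_1^{-k}$, $1\le k<R$. Its position depends on $\bm q$, but the ratio of volumes
\[
\frac{|\cB+K|}{|\cB|}=(1+L^{-1/12})\prod_{k=1}^{R-1}\Big(1+\frac12\Big(\frac2\ell\Big)^k\Big)=1+o(1)
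\]
does not.

\emph{Step 3: averaging.} Fix $(\sigma,\bm q)$. For $X\in K$, the substitution $w=a+X$ gives
\[
\int_\cB\bm1\{|\psi(\sigma,\bm q,a+X)-a_0|\le\tau\}\,da\le\int_{\cB+K}\bm1\{|\psi(\sigma,\bm q,w)-w_0+X_0|\le\tau\}\,dw.
\]
The symmetry $\bm W\mapsto-\bm W$ shows that $\sigma$ is independent of $(\bm q,X)$. By \eqref{X0} and Lemma \ref{chi}, the conditional law of $X_0$ given $(\sigma,\bm q)$ is a translate of the law of $\log\chi_\nu$. Take conditional expectations in the last display, divide by $|\cB|$, and integrate over $(\sigma,\bm q)$. With \eqref{success}, this yields
\[
\beta-o(1)\le(1+o(1))\sup_{t\in\RR}\PP(|\log\chi_\nu-t|\le\tau)=\PP(|Z|\le x)+o(1).
\]
This contradicts $x<z_\beta$. Hence $\cE_N(\eps)\ge x/\sqrt{2\nu}$ for small $\eps$. Let $x\uparrow z_\beta$ and $\theta\downarrow0$.
\end{proof}

Next we allow $N$ to be arbitrary. Given an orthogonal projection $\Pi$ of finite rank in $\ell^2$, let $W^\Pi=\EE[W\,|\,\Pi\xi]$ and $W^\perp=W-W^\Pi$, where $\xi=(\xi_n)$. These two processes are independent.

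\begin{lemma}\label{twopoint}
Let $\delta_0>0$ and suppose that $(1+\delta)F\in\cF$ for $0\le\delta\le\delta_0$. Let $\mu_1,\dots,\mu_N$ be masks. Suppose that a projection $\Pi$ of rank $d\ge1$ satisfies $\EE\|\cU(\mu_jF,W^\perp)\|^2\le\eps^2$ for all $j$. Then no estimator has relative error at most $c/\sqrt{Nd}$ with probability at least $\beta$ for all sources and errors. Here $c>0$ depends only on $\beta$ and $\delta_0$.
\end{lemma}

\begin{proof}
Let $\delta=c_1/\sqrt{Nd}$, where $0<c_1\le\delta_0$ and $c_1+c_1^2<2\beta-1$. For the source $F$, take zero errors. For the source $(1+\delta)F$, take $e_j=-\delta\,\cU(\mu_jF,W_j^\perp)$ if all these errors are admissible, and zero errors otherwise. By Markov's inequality, the second case has probability at most $N\delta^2\le c_1^2$.

Apart from this case, the two sets of data are
\[
\cU(\mu_jF,W_j^\Pi+W_j^\perp)\quad\text{and}\quad\cU(\mu_jF,(1+\delta)W_j^\Pi+W_j^\perp).
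\]
The relative entropy of $\mathcal N(0,(1+\delta)^2I_{Nd})$ with respect to $\mathcal N(0,I_{Nd})$ is at most $Nd\delta^2$. By Pinsker's inequality, the total variation distance between the two laws of the data is at most $c_1+c_1^2$.

If $t<\delta/(2+\delta)$, comparison of norms shows that no function has relative error at most $t$ for both sources. The two probabilities of success thus sum to at most $1+c_1+c_1^2<2\beta$.
\end{proof}

\begin{theorem}\label{allN}
There are $c,\eps_0>0$ such that $\cE_N(\eps)\ge c\sqrt{\ell/(NL)}$ for all $N\ge1$ and $\eps\le\eps_0$.
\end{theorem}

\begin{proof}
Take $\theta=1/2$, and let $\Pi$ be the projection onto the orthogonal complement of the kernel of $\eta\mapsto[\sum_n\eta_n\phi_n]$. Its rank is $R$. The entire function associated with $W^\perp$ is $P^\perp=P-\EE[P\,|\,[P]]$, so
\[
\EE|P^\perp(s)|^2\le\EE|P(s)-[P](s)|^2.
\]
Plancherel's theorem and Lemma \ref{family}(ii) with $a=0$ give
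\[
\EE\|\cU(F_0,W^\perp)\|^2\le\eps^{5/2}\,\EE\|W\|_\infty^2\le\eps^2.
\]
Apply Lemma \ref{twopoint} with $F=F_0$ and $\mu_j=1$. Since $F_0\to F_*$, the number $\delta_0$ can be chosen independently of $\eps$.
\end{proof}

\section{The inverse problem with masks}\label{masks}

A mask can move energy to high frequencies, where more of the noise is visible. We show that each path then carries on the order of $L^2$ degrees of freedom. All constants in this section are independent of $N$.

\subsection{Instability}

\begin{theorem}\label{masklower}
There are $c,\eps_0>0$ such that $\cE_N^{\rm mask}(\eps)\ge c/(\sqrt NL)$ for all $N\ge1$ and $\eps\le\eps_0$.
\end{theorem}

\begin{proof}
By \eqref{sector}, there is $\kappa>1$ such that $(\kappa-1)\lambda\le|s+\lambda|/2$ for all $\lambda>0$ and $|\arg s|\le\alpha\pi/2$. For an integer $J$, let $\Pi$ project onto the span of the sequences
\[
\big(\lambda_n^k\,\bm1\{\kappa^b\le\lambda_n<\kappa^{b+1}\}\big)_{n\ge1},\qquad0\le b,k<J.
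\]
Its rank is at most $J^2$. If $\kappa^b\le\lambda_n<\kappa^{b+1}$, then
\[
\Big|\frac1{s+\lambda_n}-\sum_{k<J}\frac{(\kappa^b-\lambda_n)^k}{(s+\kappa^b)^{k+1}}\Big|\le\frac{2^{-J}}{|s+\lambda_n|}\lesssim\frac{2^{-J}}{\lambda_n}.
\]
Also $\sum_{\lambda_n\ge\kappa^J}\lambda_n^{-2}\lesssim\kappa^{-J}$. By \eqref{series}, the transfer function $m^\perp$ of $W^\perp$ therefore satisfies
\[
\EE|m^\perp(s)|^2\lesssim4^{-J}+\kappa^{-J}
\]
throughout the sector. For $J=\lceil CL\rceil$ with $C$ large, Plancherel's theorem gives $\EE\|\cU(\mu F_*,W^\perp)\|^2\le\eps^2$ for every mask $\mu$. Lemma \ref{twopoint} completes the proof.
\end{proof}

\subsection{The reconstruction from a binary mask}

\begin{theorem}\label{maskupper}
Let $\gamma=(2-\alpha)/8$. There are $C,\eps_0>0$ such that
\[
\cE_N^{\rm mask}(\eps)\le C\Big(\frac1{\sqrt NL}+\eps^\gamma\Big)\qquad\forall\,N\ge1,\ \eps\le\eps_0.
\]
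The bound is attained by using the same mask $\mu:\RR_+\to\{0,1\}$, which depends only on $\alpha$ and $\eps$, in every experiment.
\end{theorem}

\begin{proof}
By discarding paths, we may assume that $N\le1/\eps$. The event $\max_j\|W_j\|_\infty\le L$ then has probability at least $1-4Ne^{-L^2/2}=1-o(1)$. The pathwise estimates below are made on this event.

\emph{Step 1: the mask.} Let $\theta\in(0,\alpha/12)$ be a small constant, to be chosen depending on $\alpha$. Put
\[
\Omega=\eps^{-1/2},\qquad h=\frac1{\theta L},\qquad J=\lfloor\theta^2L^2\rfloor.
\]
The ratio of consecutive eigenvalues above $\Omega^\alpha$ is $1+O(\Omega^{-\alpha/2})$. We can therefore choose eigenvalues
\[
\Lambda_k=\lambda_{n_k}\in\big[\Omega^\alpha e^{2kh},\Omega^\alpha e^{(2k+1)h}\big],\qquad k=1,\dots,J.
\]
Set $\omega_k=\Lambda_k^{1/\alpha}$, $s_k=(\ii\omega_k)^\alpha$ and $w=h\Omega/4$. Then
\[
\Lambda_J\le\Omega^\alpha\eps^{-3\theta},\qquad\Omega\le\omega_k\le\eps^{-3/4},\qquad\omega_{k+1}-\omega_k\ge2w.
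\]
Define
\[
\mu_0(t)=\frac12+\frac1{2J}\sum_{k=1}^J\cos\omega_kt\in[0,1].
\]
Divide $\RR_+$ into intervals of length $\eps^2$. On each, let $\mu$ be the indicator of an initial subinterval, chosen so that $\mu$ and $\mu_0$ have the same integral. The primitive $I(t)=\int_0^t(\mu-\mu_0)$ satisfies $|I|\le\eps^2$, and $(\mu-\mu_0)F=(IF)'-IF'$. Hence the Fourier transform of $(\mu-\mu_0)F$ has $L^2$ norm $O(\eps)$ on $|\omega|\le1/\eps$.

\emph{Step 2: demodulation.} Let $Y_{jk}\in L^2(\RR;\mathbb C)$ have Fourier transform
\[
4J\,\hat y_j(\ii(\omega_k+\omega))\,\bm1\{|\omega|\le w\}.
\]
With $F$ extended by zero, we claim that
\begin{equation}\label{demod}
\|Y_{jk}-m_j(s_k)F\|\lesssim L^4\Omega^{-1-\alpha/2}.
\end{equation}
For $\omega\ge\Omega/2$, \eqref{sector} and Cauchy's estimate give
\[
|m_j((\ii\omega)^\alpha)|\lesssim L\Omega^{-\alpha/2},\qquad|\partial_\omega m_j((\ii\omega)^\alpha)|\lesssim L\Omega^{-1-\alpha/2}.
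\]
The transform of $\mu_0F$ consists of copies of $\hat F$ centred at $0$ and at the points $\pm\omega_i$. For the copy centred at $\omega_k$, replacing the transfer function by $m_j(s_k)$ costs $O(L\Omega^{-1-\alpha/2}\|F'\|)$.

The $L^2$ norm of $\hat F(\ii\omega)$ on $|\omega|\ge w$ is $O(1/w)$. So the truncation to the band and all the other copies together cost $O(JL\Omega^{-\alpha/2}/w)$. Finally, the measurement error and the replacement of $\mu$ by $\mu_0$ cost $O(JL\eps)$. Since $\eps=\Omega^{-2}$, these bounds give \eqref{demod}.

\emph{Step 3: whitening.} Consider the Cauchy matrix $A=((s_k+\Lambda_l)^{-1})_{k,l\le J}$. The explicit formula for its inverse \cite{Sc} gives
\[
|(A^{-1})_{lk}|=\frac{|s_k+\Lambda_k||s_l+\Lambda_l|}{|s_k+\Lambda_l|}\prod_{i\ne k}\frac{|s_k+\Lambda_i|}{|s_k-s_i|}\prod_{i\ne l}\frac{|s_i+\Lambda_l|}{|\Lambda_l-\Lambda_i|}.
\]
The first factor is $O(\Lambda_J)$ by \eqref{sector}. Since $s_i=e^{\ii\pi\alpha/2}\Lambda_i$ and $\Lambda_{i+1}/\Lambda_i\ge e^h$, each product is at most
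\[
\prod_{i\ge1}\coth^2(ih/2)\le\exp\Big(\frac4h\int_0^\infty\log\coth x\,dx\Big).
\]
Thus $\|A^{-1}\|\le\Omega^\alpha\eps^{-C_1\theta}$ for small $\eps$, with an absolute constant $C_1$.

By \eqref{series}, the map $\xi\mapsto(m(s_k))_{k\le J}$ is real-linear from $\ell^2$ to $\mathbb C^J\cong\RR^{2J}$. On the coordinates $n_1,\dots,n_J$ it equals $\sqrt2A$. It therefore has at least $J$ singular values that are no smaller than $1/\|A^{-1}\|$. The singular value decomposition provides a real-linear map $S:\mathbb C^J\to\RR^J$ such that $\|S\|\le\|A^{-1}\|$ and $S(m(s_k))_{k\le J}$ is a standard Gaussian vector.

Put $(H_{jk}(t))_k=S(Y_{jk}(t))_k$. Since $F$ is real, \eqref{demod} gives
\[
\|H_{jk}-\zeta_{jk}F\|\lesssim L^5\Omega^{\alpha/2-1}\eps^{-C_1\theta}=L^5\eps^{2\gamma-C_1\theta},
\]
where the $NJ$ variables $\zeta_{jk}$ are independent and standard normal. Choose $\theta<\gamma/C_1$, so that the right side is $O(\eps^\gamma)$.

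\emph{Step 4: the estimator.} Take a function $H_{jk}$ of largest norm, rescale it to have norm
\[
\Big(\frac1{NJ}\sum_{j,k}\|H_{jk}\|^2\Big)^{1/2},
\]
and restrict it to $\RR_+$. The displayed norm equals $\bar\zeta\|F\|+O(\eps^\gamma)$, where $\bar\zeta^2=(NJ)^{-1}\sum_{j,k}\zeta_{jk}^2$. If $\bar\zeta\in[1/2,2]$, the chosen index has $|\zeta_{jk}|\ge1/3$, so
\[
H_{jk}/\|H_{jk}\|=\pm F/\|F\|+O(\eps^\gamma).
\]
The relative error is then at most $|\bar\zeta-1|+O(\eps^\gamma)$. Finally, $|\bar\zeta-1|\le|\bar\zeta^2-1|$ and $\EE|\bar\zeta^2-1|^2=2/(NJ)$. Chebyshev's inequality and $J\asymp L^2$ complete the proof.
\end{proof}

\begin{remark}
The proofs of Theorems \ref{lower}, \ref{allN} and \ref{masklower} use only the norm of the estimator. They therefore apply to the recovery of $\|F\|$, and hence to the recovery of $|F|$ or $|\hat F|$ in relative $L^2$ error, which are the quantities computed in \cite{GLWX}. The upper bounds pass to these quantities by the triangle inequality and Plancherel's theorem.
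\end{remark}

\section{Conclusion}\label{conclusion}

We have determined the accuracy with which finitely many inexact boundary paths identify the random source in \eqref{model}. Without masks, and for fixed $N\ge2$, it is given by \eqref{main}, including the constant. With masks it is given by \eqref{mainmask}, whose two sides have the same order for $N\le\eps^{-(2-\alpha)/8}$. In both cases the limiting factor is the amplitude of $F$, which must be inferred from the logarithmically many components of the noise that remain visible.

These are worst-case statements. The least favourable sources in Theorem \ref{lower} depend on $\eps$, and the errors may depend on the paths. Independent random measurement errors would require a separate analysis. The estimator in Theorem \ref{upper} involves a search over a dense set and is not a practical algorithm. We have not found the sharp constant with masks, nor an upper bound without masks that is uniform in $N$. It would also be useful to know the analogue of \eqref{main} when the paths are observed only for a finite time.

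\end{document}
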